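# Kernel Regression for Changing Dependencies with Regularisation Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online regression under square loss, the dependence of a bounded outcome on the signal may change at unknown times and by unknown amounts. The KAARCh algorithm of Busuttil and Kalnishkan has a log-determinant loss bound for this problem, but only for one sequence of regularisation parameters $a_1,a_2,\dots$, fixed in advance. We construct a parameter-free strategy that, for any kernel, meets this bound for all sequences at once, up to an absolute constant factor on the log-determinant and one additive logarithmic term. If the regularisation term may also be multiplied by a constant, then any factor above 3 on the log-determinant is attainable, and in the worst case over kernels no factor below 3 is. The strategy is a countable mixture and is not efficient. We show that a polynomial-time strategy with even a polylogarithmic factor would solve binary-secret learning with errors in dimension $n$ in time $2^{\tilde O(\sqrt n)}$.

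## 1 Introduction

Suppose that the rule linking the outcome $y_t$ to the signal $x_t$ changes with time. Busuttil and Kalnishkan [1, 2] proposed KAARCh for this setting. Its parameter $a_t$ is the price of a change on trial $t$. A good choice is small where the rule moves and large where it rests, so it depends on the very changes that are to be detected. With any fixed choice, the guarantee can be of order $T^{2/3}$ against a rule that changes only once.

Later work has mostly taken one of two routes. The bounds in [3, 4, 5] use a regulariser in time that is chosen beforehand. Aggregation has been used to tune it in the static case [6] and over finite sets of drift covariances [7]. The bounds in [8, 9, 10, 11] adapt to the comparator, but summarise its movement by its path length $P$. In dimension $n$ the best rate of this kind is $\tilde O(n+n^{1/3}T^{1/3}P^{2/3})$, due to Li et al. [10]; kernels are treated in [11]. We know of no earlier method that competes with all sequences $a_1,\dots,a_T$.

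In Sect. 3 we give such a method, Universal KAARCh (UKAARCh). It needs only the kernel and bounded outcomes, and it is not told the bound. Encoding each change time would cost $\ln T$ per change. We show that the total cost of adaptation is instead controlled by the log-determinant of a *one-dimensional* problem, which is at most the log-determinant already present in the bound of [1], plus a single logarithmic term.

In Sect. 4 we show that both leading coefficients of the new bound are optimal in the worst case over kernels, and that the logarithmic term is needed. We also show, under a standard lattice assumption, that no polynomial-time strategy has such a bound.

## 2 Background

On trial $t=1,2,\dots$ Statistician $S$ sees $x_t\in X$, predicts $\gamma_t\in\mathbb R$, and then sees $y_t$. Its loss is $L_T(S)=\sum_{t\le T}(y_t-\gamma_t)^2$. We assume $|y_t|\le Y$, where $Y$ is unknown, and write $\mathbf y=(y_1,\dots,y_T)'$. Let $k$ be a kernel on $X$ with reproducing kernel Hilbert space $\mathcal F$ and feature map $\phi$.

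We write $A\preceq B$ if $B-A$ is positive semidefinite, and put $\operatorname{ld}(A)=\ln\det(I+A)$. For $A,B\succeq0$ and $c\ge1$ we will use the standard facts that $\operatorname{ld}$ is monotone, $\operatorname{ld}(A+B)\le\operatorname{ld}(A)+\operatorname{ld}(B)$, $\operatorname{ld}(A)\le\operatorname{tr}A$ and $\operatorname{ld}(cA)\le c\operatorname{ld}(A)$. Also, $\operatorname{ld}(A)\le r\ln(1+\operatorname{tr}A/r)$ if $A$ has rank at most $r$.

### 2.1 KAARCh

A changing predictor is a sequence $D=(D_1,\dots,D_T)$ in $\mathcal F$. It predicts $(D_1+\dots+D_t)(x_t)$ on trial $t$, and its loss is $L_T(D)$. A *schedule* is a sequence $a\in(0,\infty]^T$, where $a_t=\infty$ forbids a change on trial $t$. Put $q_t=1/a_t$, $Q_t=q_1+\dots+q_t$, and

$$\bar K=\big(Q_{\min(i,j)}\,k(x_i,x_j)\big)_{i,j\le T},\qquad \Phi(a)=\inf_D\Big(L_T(D)+\sum_{t=1}^T a_t\|D_t\|^2\Big).$$

The usual ridge regression identity, for the features $(\sqrt{q_s}\,1_{s\le t}\,\phi(x_t))_{s\le T}$, gives $\Phi(a)=\mathbf y'(I+\bar K)^{-1}\mathbf y$.

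**Theorem 1 ([1, 2]).** *KAARCh run with the schedule $a$ satisfies $L_T(\mathrm{KAARCh})\le\Phi(a)+Y^2\operatorname{ld}(\bar K)$.*

### 2.2 The Kernel Aggregating Algorithm for Regression (KAAR)

KAAR [12] can be run on any growing matrix $G\succeq0$ whose leading $t\times t$ block $G_t$ is known once $x_t$ is seen. It predicts $(y_1,\dots,y_{t-1},0)(I+G_t)^{-1}G_te_t$, where $e_t$ is the last unit vector.

**Lemma 1 ([12]).** *This strategy has loss at most $\mathbf y'(I+G_T)^{-1}\mathbf y+Y^2\operatorname{ld}(G_T)$.*

### 2.3 The Aggregating Algorithm with an Unknown Range

Square loss is mixable [13]. That is, given a probability distribution on predictions $\xi\in[-B,B]$ and $\beta=1/(2B^2)$, there is $\gamma\in[-B,B]$ with
$$(\gamma-y)^2\le-\beta^{-1}\ln\mathbb E\,e^{-\beta(\xi-y)^2}\quad\text{for all }|y|\le B.$$
We combine this with adaptive clipping, in the manner of [14].

**Lemma 2.** *For countably many strategies $E$ with weights $\pi_E>0$ and $\sum_E\pi_E\le1$, there is a strategy $S$, not depending on $T$ or $Y$, such that $L_T(S)\le L_T(E)+2Y^2\ln(1/\pi_E)+2Y^2$ for all $E$ and $T$.*

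*Proof.* Normalise the weights to sum to 1. Let $B_t=\max_{s<t}|y_s|$, with $B_1=0$. Clip each prediction $\xi_t^E$ and the outcome $y_t$ to $[-B_t,B_t]$, obtaining $\hat\xi_t^E$ and $\hat y_t$. Put
$$\hat L_t(E)=\sum_{s\le t}(\hat\xi_s^E-\hat y_s)^2,\qquad \Psi_t(\beta)=-\beta^{-1}\ln\sum_E\pi_Ee^{-\beta\hat L_t(E)}.$$
While $B_t=0$, predict 0. Afterwards apply mixability with $\beta_t=1/(2B_t^2)$ and weights proportional to $\pi_Ee^{-\beta_t\hat L_{t-1}(E)}$. This gives $(\gamma_t-\hat y_t)^2\le\Psi_t(\beta_t)-\Psi_{t-1}(\beta_t)$. Each $\Psi_t$ is nonincreasing in $\beta$, and $\beta_t$ is nonincreasing in $t$. Summing therefore gives
$$\sum_t(\gamma_t-\hat y_t)^2\le\hat L_T(E)+2Y^2\ln(1/\pi_E).$$

Let $\Delta_t=|y_t-\hat y_t|=B_{t+1}-B_t$. Replacing $\hat y_t$ by $y_t$ changes the difference between the losses of $\gamma_t$ and $\hat\xi_t^E$ by at most $4B_t\Delta_t$. Moreover, $(\hat\xi_t^E-y_t)^2\le(\xi_t^E-y_t)^2+\Delta_t^2$. Finally, $4B_t\Delta_t+\Delta_t^2\le2(B_{t+1}^2-B_t^2)$, and these terms sum to at most $2Y^2$. ∎

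## 3 Methods

We first describe the strategy and its guarantee, then prove the guarantee and draw some consequences.

### 3.1 UKAARCh

The first idea is to measure time by the size of the signals. Put $\kappa_t=k(x_t,x_t)$ and $\sigma_t=\kappa_1+\dots+\kappa_t$, with $\sigma_0=0$, and let trial $t$ occupy the interval $(\sigma_{t-1},\sigma_t]$. For a locally square-integrable function $h$ on $[0,\infty)$, let $\bar h_t$ be its average over this interval, or 0 if $\kappa_t=0$. Define
$$K[h]=\big(\bar h_i\bar h_j\,k(x_i,x_j)\big)_{i,j}.$$
This matrix is available online. Let $\chi_u$ be the indicator of $(u,\infty)$. For a bounded interval $J$ of positive length, put $H_J=K[1_J]/|J|$. A *dyadic subinterval of depth $d\ge1$* of an interval $W$ is one of the $2^d$ equal parts of $W$.

**Experts.** An expert consists of a number $\eta\in\{1/2,1/4,\dots\}$ and a list of $m\ge1$ triples $(j_i,n_i,\mathcal S_i)$. Here $j_i$ is an integer and $n_i$ is a nonnegative integer. They define
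$$w_i=e^{\eta j_i},\qquad \alpha_i=n_iw_i,\qquad W_i=[\alpha_i,\alpha_i+3w_i].$$
The set $\mathcal S_i$ is a finite set of dyadic subintervals of the window $W_i$. We put $j_0=n_0=0$ and require that $W_i$ meet $W_{i-1}$ for every $i\ge1$. With $\delta=\eta/96$, the expert runs KAAR on
$$G=G^{(0)}+\sum_{i=1}^m\sum_{J\in\mathcal S_i}H_J,\qquad G^{(0)}=(1+\eta)\sum_{i=1}^m\frac{\delta}{w_i}K[\chi_{\alpha_i}].\tag{1}$$
Thus it allows a permanent change at the start of each window and a temporary change on each chosen subinterval.

**Weights.** Let $c(\mathcal S)=1+\sum_{J\in\mathcal S}(2\operatorname{depth}(J)+1)$. The weight of the expert is
$$\pi=\eta\prod_{i=1}^m\left(\frac12\cdot\frac{\eta^2}{3}e^{-\eta^2|j_i-j_{i-1}|}\cdot\frac1{7\max(1,w_{i-1}/w_i)}\cdot2^{-c(\mathcal S_i)}\right).\tag{2}$$
These weights sum to at most 1, for the following reasons.

- The first two factors sum to 1 over $\eta$ and over $m$.
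- We have $\sum_{j\in\mathbb Z}e^{-\eta^2|j|}\le3/\eta^2$.
- Given $j_i$, at most $3w_{i-1}/w_i+4$ values of $n_i$ make $W_i$ meet $W_{i-1}$.
- Since $\sum_J2^{-2\operatorname{depth}(J)-1}=1/2$, we have $\sum_{\mathcal S}2^{-c(\mathcal S)}\le1$.

UKAARCh is the strategy of Lemma 2 for this pool.

To state its guarantee, associate with a schedule the quantities
$$K^\circ=\big(Q_{\min(i,j)}\sqrt{\kappa_i\kappa_j}\big)_{i,j\le T},\qquad\Gamma=(2+\sigma_T)(2+Q_T).$$
The matrix $K^\circ$ is $\bar K$ for the one-dimensional signals $\sqrt{\kappa_t}$. It depends on the kernel only through its diagonal.

**Theorem 2.** *There is an absolute constant $C$, and for each $\varepsilon\in(0,1]$ a number $\lambda\ge1$ depending only on $\varepsilon$, such that the following holds. For every kernel, every $T$, all examples with $|y_t|\le Y$, and every schedule $a$,*
$$L_T(\mathrm{UKAARCh})\le\Phi(a)+(1+\varepsilon)Y^2\operatorname{ld}(\bar K)+(2+\varepsilon)Y^2\operatorname{ld}(\lambda K^\circ)+CY^2\ln\frac\Gamma\varepsilon.$$

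The strategy does not depend on $\varepsilon$ or $a$, so both may be chosen after all the data have been seen.

**Corollary 1.** *Under the conditions of Theorem 2, with an absolute constant $C'$,*
$$L_T(\mathrm{UKAARCh})\le\Phi(a)+C'Y^2\big(\operatorname{ld}(\bar K)+\ln\Gamma\big),\tag{3}$$
$$L_T(\mathrm{UKAARCh})\le\Phi(\lambda a)+(3+2\varepsilon)Y^2\operatorname{ld}(\bar K)+CY^2\ln(\Gamma/\varepsilon).\tag{4}$$

*Proof.* Let $R_{ij}=k(x_i,x_j)/\sqrt{\kappa_i\kappa_j}$, taking the rows and columns with $\kappa_i=0$ from the identity matrix. Then $R\succeq0$ has unit diagonal, and $I+\bar K$ is the entrywise product $(I+K^\circ)\circ R$. Oppenheim's inequality states that $\det(A\circ R)\ge\det A\prod_iR_{ii}$ for $A,R\succeq0$ [15]. Hence
$$\operatorname{ld}(K^\circ)\le\operatorname{ld}(\bar K).\tag{5}$$
For (3), take $\varepsilon=1$ in Theorem 2. For (4), apply Theorem 2 to the schedule $\lambda a$. ∎

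Whenever $\operatorname{ld}(K^\circ)+\ln\Gamma=o(\operatorname{ld}(\bar K))$, Theorem 2 recovers the last term of Theorem 1 with the factor $1+o(1)$.

### 3.2 Analysis

We will show that every schedule is nearly matched by a random expert of large expected log-weight. Cutting time into pieces of equal "mass times length" is an idea from spectral estimates in the style of Birman and Solomyak [16]. The sampling step is related to spectral sparsification [17] and to randomised telescoping sums [18]. Random replacements for a moving comparator are also used in [19].

We need three properties of $K[\cdot]$:
$$\operatorname{tr}K[h]\le\int h^2,\tag{6}$$
$$K\Big[\sum_jh_j\Big]\preceq\sum_j\frac{K[h_j]}{p_j}\quad\text{if }p_j>0\text{ and }\sum_jp_j\le1,\tag{7}$$
$$\bar K=\sum_{t\le T}q_tK[\chi_{\sigma_{t-1}}],\qquad K[\chi_u]=0\ \text{ for }u\ge\sigma_T.\tag{8}$$
Here (6) is Jensen's inequality, and it gives $\operatorname{tr}H_J\le1$. Property (7) follows from Cauchy–Schwarz, because $z'K[h]z=\|\sum_tz_t\bar h_t\phi(x_t)\|^2$. It also holds for series converging locally in $L^2$. Property (8) follows by comparing entries.

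**Lemma 3.** *Let $A\succeq I$. Let $H_1,H_2,\dots\succeq0$ have trace at most 1, and let $\omega_j\in[0,1/2]$ be summable. Put each $j$ into $\mathcal S$ independently with probability $2\omega_j$. Then*
$$\mathbb E\Big(A+\sum_{j\in\mathcal S}H_j\Big)^{-1}\preceq\Big(A+\sum_j\omega_jH_j\Big)^{-1}.$$

*Proof.* For $B\succeq I$, each eigenvalue $\mu$ of $B^{-1/2}H_jB^{-1/2}$ lies in $[0,1]$. Therefore
$$1-2\omega_j+\frac{2\omega_j}{1+\mu}\le1-\omega_j\mu\le\frac1{1+\omega_j\mu},$$
and so $(1-2\omega_j)B^{-1}+2\omega_j(B+H_j)^{-1}\preceq(B+\omega_jH_j)^{-1}$. For finitely many terms, apply this to one index at a time, conditioning on the others. In general, deleting the terms with $j>N$ from the left side only increases it. Apply the finite case and let $N\to\infty$. ∎

The *staircase* of a schedule is the plane curve that starts at $(0,0)$ and, for $t=1,\dots,T$, moves up by $q_t$ and then right by $\kappa_t$. The width and height of an arc are its total horizontal and vertical displacements.

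**Lemma 4.** *Let $A_1,B_1,\dots,A_r,B_r$ be non-overlapping arcs of the staircase, occurring in this order. For every $\lambda>0$,*
$$\operatorname{ld}(\lambda K^\circ)\ge\sum_{j=1}^r\ln\big(\lambda\operatorname{height}(A_j)\operatorname{width}(B_j)\big).$$

*Proof.* We have $K^\circ=ZZ'$ with $Z_{ts}=\sqrt{\kappa_tq_s}\,1_{s\le t}$. By the Cauchy–Binet formula, $\det(I+\lambda ZZ')$ is at least $\lambda^r$ times the sum of the squared $r\times r$ minors of $Z$. Keep only the minors whose rows $t_j$ and columns $s_j$ satisfy
$$s_1\le t_1<s_2\le t_2<\dots<s_r\le t_r.$$
Such a minor is triangular, and its square is $\prod_jq_{s_j}\kappa_{t_j}$.

Now expand $\prod_j\operatorname{height}(A_j)\operatorname{width}(B_j)$ by choosing a vertical segment $s_j$ in each $A_j$ and a horizontal segment $t_j$ in each $B_j$. Every nonzero term has indices ordered as above and is at most $\prod_jq_{s_j}\kappa_{t_j}$. ∎

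**Proof of Theorem 2.** Fix the data, the schedule and $\eta\in\{1/2,1/4,\dots\}$. Put
$$\delta=\eta/96,\qquad\lambda=\eta^{-1/\eta}/\delta,\qquad\Lambda=\operatorname{ld}(\lambda K^\circ),\qquad M=\ln(2\Gamma/\delta).$$
Note that $\lambda\delta\ge4$. Constants in $O(\cdot)$ are absolute throughout this proof.

*Step 1: the windows.* Continue the staircase beyond its endpoint $(\sigma_T,Q_T)$ along a ray of slope 1. Starting at the origin, cut this curve into consecutive arcs, ending each arc as soon as its width times its height equals $\delta$. Stop at the first cut that lies at or beyond the endpoint. Each arc has length at least $2\sqrt\delta$, so the number $m$ of arcs is finite.

Let arc $i$ have horizontal projection $[b_{i-1},b_i]$, width $\ell_i$ and height $v_i=\delta/\ell_i$. Arcs $1,\dots,m-1$ lie in the staircase. The last arc moves at most $\sqrt\delta$ along the ray in each coordinate. Hence $\ell_i,v_i\le\Gamma$, and so $\delta/\Gamma\le\ell_i\le\Gamma$.

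Let $\nu_i$ be the measure on $[b_{i-1},b_i]$ that records the vertical displacement of arc $i$ at each abscissa. Its mass is $v_i$. By (8), the ray contributes nothing to the following sum, so
$$\bar K=\sum_{i=1}^m\int K[\chi_u]\,d\nu_i(u).\tag{9}$$

Choose $j_i$ so that $w_i\le\ell_i<e^\eta w_i$, and put $n_i=\lfloor b_{i-1}/w_i\rfloor$. Since $e^\eta<2$, we have $[b_{i-1},b_i]\subset[\alpha_i,\alpha_i+3w_i)$. In particular, $W_{i-1}$ and $W_i$ share the point $b_{i-1}$. We also have
$$v_i\le\delta/w_i\le e^\eta v_i,\qquad |W_i|\,v_i\le3\delta,\qquad|\ln w_i|\le M,\qquad|\ln\ell_i|\le M.\tag{10}$$

*Step 2: the quadratic term.* Let $u\in[b_{i-1},b_i]$. By binary expansion, $(\alpha_i,u]$ is, up to a null set, a disjoint union of dyadic subintervals of $W_i$, with at most one of each depth. Call this family $\mathcal J_i(u)$. Then $\chi_u=\chi_{\alpha_i}-\sum_{J\in\mathcal J_i(u)}1_J$ almost everywhere.

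Apply (7) with weight $1/(1+\eta)$ on the first term and weight $\eta/((1+\eta)d(d+1))$ on the term of depth $d$. Integrating and using (9) and (10), we obtain
$$\bar K\preceq G^{(0)}+\sum_{i,J}\omega_{i,J}H_J,\qquad\omega_{i,J}=\frac2\eta\,d(d+1)\,|J|\;\nu_i\{u:J\in\mathcal J_i(u)\},$$
where $d$ is the depth of $J$ in $W_i$.

For fixed $i$, the numbers $\omega_{i,J}$ of depth $d$ sum to at most
$$\frac2\eta\,d(d+1)2^{-d}\cdot3\delta=\frac{d(d+1)2^{-d}}{16}.$$
Since $\sum_dd(d+1)2^{-d}=8$ and $\sum_dd^2(d+1)2^{-d}=32$, we get $\sum_J\omega_{i,J}\le1/2$ and $\sum_J\operatorname{depth}(J)\,\omega_{i,J}\le2$.

Put each $J$ into $\mathcal S_i$ with probability $2\omega_{i,J}$, independently over $i$ and $J$. Then
$$\mathbb E|\mathcal S_i|\le1,\qquad\mathbb E\,c(\mathcal S_i)\le10,$$
so almost surely this defines an expert of the pool. Lemma 3 with $A=I+G^{(0)}$ gives, for its matrix (1),
$$\mathbb E\,\mathbf y'(I+G)^{-1}\mathbf y\le\mathbf y'(I+\bar K)^{-1}\mathbf y=\Phi(a).\tag{11}$$

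*Step 3: the determinant.* By (7),
$$K[\chi_{\alpha_i}]\preceq(1+\eta)K[\chi_u]+(1+1/\eta)K[1_{(\alpha_i,u]}].$$
Integrate against $\nu_i$. By (6) and (10), the second term yields a matrix of trace at most $(2/\eta)\cdot3\delta=1/16$. Hence $G^{(0)}\preceq e^{3\eta}\bar K+R$, where $R\succeq0$ and $\operatorname{tr}R\le e^{2\eta}m/16\le m$. Each sampled $H_J$ has trace at most 1, so
$$\mathbb E\operatorname{ld}(G)\le e^{3\eta}\operatorname{ld}(\bar K)+2m.\tag{12}$$

*Step 4: the weight.* With $\ln_+=\max(\ln,0)$, put
$$U=\sum_{i=1}^m\ln_+\frac{w_i}{w_{i-1}},\qquad V=\sum_{i=1}^m\ln_+\frac{w_{i-1}}{w_i}.$$
By (2) and Step 2,
$$\mathbb E\ln(1/\pi)\le V+\eta(U+V)+O\big(m\ln(1/\eta)\big).\tag{13}$$
We bound $U$, $V$ and $m$ in terms of $\Lambda$.

Consider the maximal strictly increasing runs $w_p<\dots<w_{p'}$, with $p<p'$, in $w_1,\dots,w_{m-1}$. Their index sets are disjoint. For each run,
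$$\lambda v_p\ell_{p'}=\lambda\delta\,\ell_{p'}/\ell_p\ge w_{p'}/w_p.$$
Apply Lemma 4 to the first and last arcs of all these runs. It shows that the terms of $U$ with $2\le i\le m-1$ sum to at most $\Lambda$. The remaining terms sum to at most $3M$. Since $V=U-\ln w_m$, we conclude that
$$U\le\Lambda+3M,\qquad V\le\Lambda+4M.\tag{14}$$

If $m\ge3$, apply Lemma 4 to the pairs of arcs $(i,i+1)$ with $i\le m-2$, once for odd $i$ and once for even $i$. Adding the two inequalities gives
$$2\Lambda\ge(m-2)\ln(\lambda\delta)+\ln(\ell_{m-1}/\ell_1).$$
Since $\ln(\lambda\delta)=\eta^{-1}\ln(1/\eta)$, it follows that
$$m\ln(1/\eta)\le2\ln(1/\eta)+2\eta(\Lambda+M).\tag{15}$$
This also holds trivially when $m\le2$.

*Step 5: conclusion.* By Lemmas 1 and 2, every expert satisfies
$$L_T(\mathrm{UKAARCh})\le\mathbf y'(I+G)^{-1}\mathbf y+Y^2\operatorname{ld}(G)+2Y^2\ln(1/\pi)+2Y^2.$$
Take the expectation over our random expert and substitute (11)–(15). For an absolute constant $C_1$,
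$$L_T(\mathrm{UKAARCh})\le\Phi(a)+e^{3\eta}Y^2\operatorname{ld}(\bar K)+(2+C_1\eta)Y^2\Lambda+C_1Y^2\ln(\Gamma/\eta).$$
Choose the largest admissible $\eta$ with $e^{3\eta}\le1+\varepsilon$ and $C_1\eta\le\varepsilon$. Then $1/\eta=O(1/\varepsilon)$, and the theorem follows. ∎

### 3.3 Consequences

Take $k\equiv1$ and $Y=1$. Against a predictor that jumps once, from 0 to 1, (3) gives regret $O(\ln T)$ wherever the jump occurs.

Compare Theorem 1 with any fixed finite schedule, and let $A=\max_{t\le T}a_t$. Some jump is charged $A$. Lemma 4, with arcs of $h=\lceil\sqrt{eA}\,\rceil$ trials each, gives $\operatorname{ld}(\bar K)\ge\lfloor T/(2h)\rfloor$. For that jump the regret guarantee of Theorem 1 is therefore $\Omega(T^{2/3})$.

The next corollary lists further bounds that UKAARCh meets simultaneously.

**Corollary 2.** *Let $T\ge2$ and $|y_t|\le1$. For a changing predictor $D$, put $P=\sum_{t\ge2}\|D_t\|$ and $R_T=L_T(\mathrm{UKAARCh})-L_T(D)$.*

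*(a) For any kernel with $k(x,x)\le1$, we have $R_T=O\big((\|D_1\|+P)\sqrt T+\ln T\big)$.*

*(b) For the linear kernel on the unit ball of $\mathbb R^n$, we have $R_T=O\big(\|D_1\|^2+n\ln T+n^{1/3}T^{1/3}P^{2/3}\big)$.*

*(c) Take the linear kernel and signals $x_t=(T^{-3}\psi_t,1)$, where $\psi_t\in\mathbb R^N$ and $N\ge1$. Suppose that $D$ uses the vector $(T^3\theta,r_t)$ on trial $t$, and so predicts $\theta'\psi_t+r_t$. Suppose that $\|\psi_t\|,\|\theta\|,|r_t|\le T$ and that $r_t$ changes $b$ times. Then there is a schedule with $\ln\Gamma=O(\ln T)$ and*
$$\sum_ta_t\|D_t\|^2+\operatorname{ld}(\bar K)=O\big((N+b)\ln T\big).$$
*Consequently $R_T=O((N+b)\ln T)$.*

*Proof.* In each case we choose a schedule and apply (3).

(a) Take $q_t=\|D_t\|/\sqrt T$. Use $\operatorname{ld}(\bar K)\le TQ_T$ and $\ln(2+Q_T)\le1+Q_T$.

(b) Take $q_1=1$, which contributes at most $n\ln(1+T)$ to $\operatorname{ld}(\bar K)$. If $P=0$, take all other $q_t=0$. Otherwise take $q_t=Q\|D_t\|/P$ for $t\ge2$, so that $\sum_{t\ge2}a_t\|D_t\|^2=P^2/Q$.

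On $[0,Q]$, the Faber–Schauder expansion reads
$$\min(u,u')=\frac{uu'}Q+\sum_{j\ge0}\ \sum_{f\text{ of level }j}f(u)f(u').$$
Level $j$ has $2^j$ tent functions with non-overlapping supports, and each satisfies $f^2\le Q2^{-j-2}$. Substitute $u=Q_i-1$ and $u'=Q_{i'}-1$ and multiply by $x_i'x_{i'}$. The first term gives a matrix of rank at most $n$ and trace at most $TQ$. Level $j$ gives one of rank at most $n2^j$ and trace at most $TQ2^{-j-2}$. With $z=TQ/n$, their total contribution to $\operatorname{ld}(\bar K)$ is at most
$$n\ln(1+z)+n\sum_{j\ge0}2^j\ln(1+z4^{-j-1})\le n\int_0^\infty\ln(1+z/u^2)\,du=\pi\sqrt{nTQ}.$$
Choose $Q=(P^4/(nT))^{1/3}$ and use $\ln(3+Q)\le2+\sqrt Q$.

(c) Take $q_1=T^8$, take $q_t=T^2$ on the trials where $r_t$ changes, and take $q_t=0$ elsewhere. Then $\sum_ta_t\|D_t\|^2\le2+4b$ and $\operatorname{tr}\bar K\le4T^9$. The term $q_1$ contributes a matrix of rank at most $N+1$ to $\bar K$. The later terms contribute a matrix of rank at most $b$ through the last coordinate, and a matrix of trace at most $b\cdot T^2\cdot T\cdot T^{-4}\le1$ through the other coordinates. Hence $\operatorname{ld}(\bar K)\le1+(N+1+b)\ln(1+4T^9)$. ∎

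Part (a) contains Corollary 1 of [1] for bounded kernels, and needs no knowledge of the horizon or of the size of the changes. Part (b) is included for comparison: for square loss, Theorem 2 implies the rate of [10], with no logarithm in the path term. The method of [10] is efficient and covers all exp-concave losses on bounded domains.

Part (c) shows what path length misses. With $N=b=\lceil\sqrt T\rceil$ and unit jumps, the regret is $O(\sqrt T\ln T)$. The term $n^{1/3}T^{1/3}P^{2/3}$ is then of order $T^{5/6}$, and paying for the full dimension after each change gives a linear bound.

**Implementation Notes.** KAARCh with any preferred schedule can be added to the pool with weight $1/2$, after halving the other weights. By Lemma 2, the resulting strategy satisfies both Theorem 1 for that schedule and Theorem 2, each up to an additive $O(Y^2)$. The pool is infinite, and we do not give an efficient implementation. Section 4.2 explains why.

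## 4 Lower Bounds

### 4.1 The Constants

Let $k(x,x')=1_{x=x'}$ on the positive integers, and let the outcomes be $\pm1$. Call a pair $c_1,c_2\ge0$ *attainable* if there are a strategy $S$ and constants $\lambda\ge1$ and $C$ such that
$$L_T(S)\le\Phi(\lambda a)+c_1\operatorname{ld}(\bar K)+c_2\operatorname{ld}(K^\circ)+C\ln\Gamma\tag{16}$$
for all $T$, all examples and all schedules. Any bound of the form in Theorem 2 implies (16) with the same two coefficients, by applying it to $\lambda a$.

**Theorem 3.** *Every pair with $c_1>1$ and $c_1+c_2>3$ is attainable. No pair with $c_1<1$ or $c_1+c_2<3$ is attainable. Moreover, whatever $c_1$, $c_2$ and $\lambda$ are, the term $C\ln\Gamma$ in (16) cannot be replaced by a locally bounded function of $\Gamma$ that is $o(\ln\Gamma)$.*

The split $3=1+2$ parallels the cost of coding a piecewise stationary source [20, 21], where a change time costs twice as much as a parameter.

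*Proof.* The first claim follows from Theorem 2 and (5). For the others we take expectations in (16) over random outcomes.

Fix a rational $b\in(0,1/2)$. Draw $\mu$ from a smooth density on $[0,b^2]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Given $\mu$, draw independent $\pm1$ outcomes with mean $\mu$. On each trial, the expected loss of $S$ exceeds that of the prediction $\mu$ by $\mathbb E(\gamma_t-\mu)^2\ge0$.

One outcome has Fisher information at most $1/(1-b^4)$. By the van Trees inequality [22], any estimate of $\mu$ from $t-1$ outcomes has mean squared error at least $\big((t-1)/(1-b^4)+I_0\big)^{-1}$. The expected excess loss over the first $n$ trials is therefore at least
$$(1-b^4)\ln n-O_b(1).\tag{17}$$

*The condition $c_1\ge1$.* Present $N$ distinct signals, $n$ times each, with independent means. Take $a_1=1$ and all other $a_t=\infty$. The predictor that knows the means has $\|D_1\|^2\le N$. Also $\operatorname{ld}(\bar K)=N\ln(1+n)$, while $\operatorname{ld}(K^\circ)$ and $\ln\Gamma$ are $O(\ln(2Nn))$. Divide (16) by $N$ and let $N\to\infty$. This gives
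$$(1-b^4)\ln n-O_b(1)\le\lambda+c_1\ln(1+n).$$
Let $n\to\infty$ and then $b\to0$.

*The condition $c_1+c_2\ge3$.* Use a single signal, so that $\bar K=K^\circ$. Take a large integer $w$ such that $w(1+b)/2$ is an integer, and put
$$n=\Big\lceil\exp\frac{wb^2}{2(1-b^2)}\Big\rceil.$$
The data consist of $N$ independent phases. In a phase we draw a fresh $\mu$ and generate $n$ outcomes with mean $\mu$. We then continue with the same mean, in blocks of $w$ outcomes, until a block has average exactly $b$.

The Kullback–Leibler divergence of the $\pm1$ law with mean $b$ from the one with mean $\mu$ is
$$\int_\mu^b\frac{b-s}{1-s^2}\,ds\le\frac{b^2}{2(1-b^2)}.$$
Under mean $b$, the value $b$ is the likeliest of the $w+1$ possible block averages. By a change of measure, under mean $\mu$ a block has average $b$ with probability at least $1/((w+1)n)$. So a phase has expected length at most $3w^2n$.

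Let $D$ predict $b$ on the last block of each phase and $\mu$ on the rest of the phase. On the last block it beats the prediction $\mu$ by $w(b-\mu)^2\ge wb^2(1-b)^2$. Together with (17), the expected regret of $S$ per phase is at least
$$\rho(b)\ln n-O_b(1),\qquad\rho(b)=1-b^4+2(1-b^2)(1-b)^2.$$

Put $a_t=1$ at the start of each of the $2N$ segments of $D$, and $a_t=\infty$ elsewhere. Then $\sum_ta_t\|D_t\|^2\le2N$. Let the segment lengths be $t_1,\dots,t_{2N}$, and let $B=(\min(i,j))_{i,j\le2N}$. We have $\det B=1$, and the diagonal entries of $B^{-1}$ are at most 2. By Hadamard's inequality,
$$\det(I+\bar K)=\det\big(B^{-1}+\operatorname{diag}(t_j)\big)\le\prod_j(2+t_j).$$
Jensen's inequality now gives $\mathbb E\operatorname{ld}(\bar K)\le N(\ln n+O(\ln w))$ and $\mathbb E\ln\Gamma\le2\ln N+O_{b,w}(1)$. Divide (16) by $N$ and let $N\to\infty$:
$$\rho(b)\ln n-O_b(1)\le2\lambda+(c_1+c_2)\big(\ln n+O(\ln w)\big).$$
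Let $w\to\infty$, noting that $\ln n$ grows linearly in $w$. Then let $b\to0$, so that $\rho(b)\to3$.

*The additive term.* Use a single signal and fair outcomes, and stop at the time $T$ when $r$ consecutive outcomes first equal $+1$. Then $\mathbb ET\le2^{r+1}$ and $\mathbb EL_T(S)\ge\mathbb ET$. Let $D$ jump from 0 to 1 on trial $T-r+1$, with $a_t=1$ there and $a_t=\infty$ elsewhere. Then $\Phi(\lambda a)\le T-r+\lambda$, both log-determinants equal $\ln(1+r)$, and $\mathbb E\ln\Gamma=O(r)$. An additive term $o(\ln\Gamma)$ would give
$$r\le\lambda+(c_1+c_2)\ln(1+r)+o(r),$$
which is false for large $r$. ∎

### 4.2 Running Time

The *binary-secret learning with errors* (LWE) problem has a dimension $n$, a modulus $p$ and a secret $s\in\{0,1\}^n$. One must distinguish samples $(z,\ z's+e\bmod p)$, with $z$ independent and uniform in $\{0,\dots,p-1\}^n$, from uniformly random pairs. We allow any errors with $|e|\le p/8$, and assume $12\le p\le n^{O(1)}$.

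No algorithm with running time $2^{\tilde O(\sqrt n)}$ is known for this problem. For Gaussian errors, standard LWE reduces to the binary-secret version with a logarithmic loss in dimension and a polynomial loss in noise [23].

The reduction below uses polynomials that are accurate outside a rare event, as in hardness results for agnostic learning of halfspaces [24, 25]. A computational gap for a different tracking problem, under a planted clique assumption, is proved in [26].

**Theorem 4.** *Suppose that a strategy $S$ for the linear kernel works in every dimension and runs in time polynomial in the total bit length of the examples. Suppose that, for some constant $c$, it guarantees*
$$L_T(S)\le(\ln\Gamma)^c\Big(L_T(D)+\sum_ta_t\|D_t\|^2+\operatorname{ld}(\bar K)+1\Big)$$
*for all $T$, $D$ and $a$, and all rational examples with $\|x_t\|^2\le2$ and $y_t=\pm1$. Then binary-secret LWE can be solved with probability $1-o(1)$ using $2^{O(\sqrt n\ln^4n)}$ time and samples.*

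By (3), UKAARCh satisfies this inequality for a suitable $c$.

*Proof.* Take $T$ samples $(z_t,w_t)$, with $T$ chosen below, and draw fair signs $y_t$. If $y_t=-1$, add $\lfloor p/2\rfloor$ to $w_t$ modulo $p$. Put $\zeta_t=(z_t,w_t)/p\in[0,1)^{n+1}$.

Suppose first that the samples are LWE samples. Let $\nu$ be an integer nearest to $\mathbb E\,z's/p$, and put $u_t=(w_t-z_t's)/p+\nu$. This is an affine function of $\zeta_t$ whose coefficients have absolute sum at most $2n+1$. It lies within $1/8+1/(2p)\le1/6$ of an integer if $y_t=1$, and of a half-integer if $y_t=-1$. Hence $y_t\cos(2\pi u_t)\ge1/2$.

Call trial $t$ *good* if $|u_t|\le\Delta=\sqrt n\ln n+2$. By Hoeffding's inequality, a trial is bad with probability at most $2e^{-2\ln^2n}$.

Take a Taylor polynomial of $\cos2\pi u$ of degree $O(\Delta)$ with error at most $1/8$ on $[-\Delta,\Delta]$, and let $f$ be $8/9$ times this polynomial. On good trials, $|f(u_t)|\le1$ and $y_tf(u_t)\ge1/3$.

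Let $r$ be the least odd integer exceeding $\ln^2n$. Let $A(\xi)$ be the expected majority of $r$ independent signs with mean $\xi$; this is a polynomial of degree at most $r$. By Hoeffding's inequality again,
$$|A(f(u_t))-y_t|\le2e^{-r/18}\quad\text{on good trials.}$$

As a polynomial in $\zeta_t$, the function $A(f(u_t))$ has degree at most $g=O(\sqrt n\ln^3n)$, where $g\ge1$ does not depend on $s$. Write it as $\theta'\psi_t$, where $\psi_t\in[0,1]^N$ lists the $N\le(n+2)^g$ monomials of degree at most $g$. The absolute sum of coefficients is submultiplicative. It is $n^{O(\Delta)}$ for $f(u_t)$, and $A(\xi)$ is a signed sum of $2^r$ products of $r$ factors $(1\pm\xi)/2$. Hence $\|\theta\|_1\le n^{O(g)}$.

Choose $T=n^{C_2g}$, with an absolute integer constant $C_2$ large enough that $T\ge Nn^g$ and $T\ge1+\|\theta\|_1$ for every secret. Run $S$ on $x_t=(T^{-3}\psi_t,1)$ and $y_t$. Answer "LWE" if and only if $L_T(S)<T/4$. This takes time $T^{O(1)}=2^{O(\sqrt n\ln^4n)}$.

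In the LWE case, put $r_t=0$ on good trials and $r_t=y_t-\theta'\psi_t$ on bad ones. The predictor $\theta'\psi_t+r_t$ meets the conditions of Corollary 2(c). Its loss is at most $4Te^{-r/9}$, and its number of changes satisfies $\mathbb Eb\le4Te^{-2\ln^2n}$. Also $N\le Tn^{-g}$, and $\ln T$ is polynomial in $n$. With the schedule from Corollary 2(c), the assumed guarantee gives $\mathbb EL_T(S)\le Tn^{-\omega(1)}$. By Markov's inequality, the answer is correct with probability $1-o(1)$.

In the uniform case, $y_t$ is independent of $x_t$ and of the past. Each trial then costs at least 1 with conditional probability at least $1/2$. By Azuma's inequality, $L_T(S)\ge T/4$ with probability $1-o(1)$. ∎

## 5 Discussion

The bound of Busuttil and Kalnishkan can be met for the best schedule in hindsight, up to an absolute constant factor on its log-determinant and one additive logarithm. With a constant factor also allowed on the regularisation term, the worst-case threshold for the first factor is exactly 3. Two of these three units pay for locating the changes, and they depend on the signals only through $k(x_t,x_t)$.

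Some limitations remain. The constant $\lambda$ that we obtain grows like $(1/\varepsilon)^{O(1/\varepsilon)}$, and we have not optimised $C'$. Theorem 3 does not decide whether the boundary pairs themselves are attainable. Theorem 4 rules out polynomial time, under the LWE assumption, only when the dimension is allowed to grow. An efficient strategy with the guarantee (3) may still exist in fixed dimension or for particular kernels.

## References

1. Busuttil, S., Kalnishkan, Y.: Weighted kernel regression for predicting changing dependencies. ECML (2007)
2. Busuttil, S., Kalnishkan, Y.: Online regression competitive with changing predictors. ALT (2007) 181–195
3. Kalnishkan, Y.: An upper bound for Aggregating Algorithm for regression with changing dependencies. ALT (2016) 238–252
4. Moroshko, E., Vaits, N., Crammer, K.: Second-order non-stationary online learning for regression. JMLR 16 (2015) 1481–1517
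5. Jacobsen, A., Rudi, A., Orabona, F., Cesa-Bianchi, N.: Dynamic regret reduces to kernelized static regret. NeurIPS (2025)
6. Vovk, V.: On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058 (2005)
7. Abélès, B., de Vilmarest, J., Wintenberger, O.: Adaptive time series forecasting with Markovian variance switching. arXiv:2402.14684 (2024)
8. Baby, D., Wang, Y.-X.: Optimal dynamic regret in exp-concave online learning. COLT (2021)
9. Zhang, Y.-J., Zhao, P., Sugiyama, M.: Non-stationary online learning for curved losses: improved dynamic regret via mixability. ICML (2025)
10. Li, Y., Wu, W., Zhang, H., et al.: Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187 (2026)
11. Rokhlin, D.B., Karapetyants, G.A.: Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021 (2026)
12. Gammerman, A., Kalnishkan, Y., Vovk, V.: On-line prediction with kernels and the complexity approximation principle. UAI (2004)
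13. Vovk, V.: Competitive on-line statistics. International Statistical Review 69 (2001)
14. Gerchinovitz, S.: Sparsity regret bounds for individual sequences in online linear regression. JMLR 14 (2013)
15. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)
16. Birman, M.Sh., Solomyak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik 73 (1967)
17. Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. SIAM J. Computing 40 (2011)
18. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Operations Research 63 (2015)
19. Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., Zhang, L.: From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968 (2026)
20. Merhav, N.: On the minimum description length principle for sources with piecewise constant parameters. IEEE Trans. Inf. Theory 39 (1993)
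21. Shamir, G.I., Merhav, N.: Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. IEEE Trans. Inf. Theory 45 (1999)
22. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)
23. Brakerski, Z., Langlois, A., Peikert, C., Regev, O., Stehlé, D.: Classical hardness of learning with errors. STOC (2013)
24. Daniely, A.: Complexity theoretic limitations on learning halfspaces. STOC (2016)
25. Tiegel, S.: Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT (2023)
26. Assos, A., Brahmbhatt, A., Hazan, E.: Tracking a small set of experts in online convex optimization. arXiv:2610.20416 (2026)
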